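\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\ii{\mathrm{i}}
\def\toP{\stackrel{p}{\longrightarrow}}
\def\toD{\stackrel{{\cal L}}{\longrightarrow}}

\title{Sharp drift conditions for covariance estimation of Gaussian processes from high-frequency data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary Gaussian process is observed on a fine grid in $[0,T]$ after the integral of an unknown drift $\mu$ has been added. Shimizu proved a joint central limit theorem, at rate $\sqrt T$, for estimators of the variance and the curvature of the kernel when $\mu$ and $\mu'$ are $O(t^{-2-\eta})$. Using a multiscale variance estimator, we obtain the same limit for every bounded drift with $\int_0^t|\mu|=o(t^{1/4})$, under weaker conditions on the kernel and the mesh. This covers all directly Riemann integrable drifts and lowers the decay exponent from $2$ to $3/4$. The threshold is sharp: beyond $O(t^{1/4})$, no estimator is $\sqrt T$-consistent. For kernels with a known polynomial decay we find the corresponding threshold and the minimax rate beyond it. For the Gaussian kernel, every decay exponent above $1/4$ allows the faster rates $\sqrt T(\log T)^{1/4}$ and $\sqrt T(\log T)^{5/4}$, and we attain the exact local minimax bound.
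\end{abstract}

\section{Introduction}
Stationary Gaussian processes are a standard model for random fluctuations in time; see Ibragimov and Rozanov~\cite{ir}. We work with
\begin{equation}\label{model}
X_t=Z_t+m(t),\qquad m(t)=\int_0^t\mu(u)\,du .
\end{equation}
Here $Z$ is a centered stationary Gaussian process with unknown covariance kernel $K$, and the drift $\mu$ is unknown, deterministic and locally square integrable. The data are the values of $X$ at $t_i=ih_n$, $0\le i\le n$, and throughout
\begin{equation}\label{sampling}
h_n\to0,\qquad T_n=nh_n\to\infty .
\end{equation}
We ask how large the drift can be before it obstructs the estimation of $K$.

Shimizu~\cite[Theorem 4.2]{sh} estimates $k=K(0)$ and $c=-K''(0)$ by
\begin{equation}\label{old}
\widehat k_n^0=\frac1n\sum_{i=0}^{n-1}(X_{t_i}-\overline X)^2,\qquad
\widehat c_n=\frac1{nh_n^2}\sum_{i=0}^{n-1}(X_{t_{i+1}}-X_{t_i})^2,
\end{equation}
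where $\overline X$ is the sample mean, and proves joint asymptotic normality at rate $\sqrt{T_n}$. The hypotheses are $K\in C^4$, $K,K',K''\in L^1$, $\sqrt{T_n}h_n\to0$, and
\begin{equation}\label{oldC2}
|\mu(t)|+|\mu'(t)|\le C(1+t)^{-2-\eta}\quad\text{for some }\eta>0 .
\end{equation}
Slower drifts are left open there.

Related results concern smaller trends or more restricted noise. Douissi et al.~\cite{dekn} and Es-Sebaiy and Chen~\cite{ec} give Berry--Esseen bounds for high-frequency second moments of asymptotically stationary processes. Heyde and Dai~\cite{hd} and Ginovyan and Sahakyan~\cite{gs} show that spectral estimators tolerate a trend $m$ which itself tends to zero fast enough. Difference-based estimators allow larger trends when the errors are independent (Wang et al.~\cite{wbcl}), autoregressive (Hall and Van Keilegom~\cite{hvk}), or of known finite dependence range (Tecuapetla-G\'omez and Munk~\cite{tm}, Levine and Tecuapetla-G\'omez~\cite{lt}). Wu and Zhao~\cite{wz} and Chan~\cite{chan} allow general weak dependence and estimate the long-run variance. To our knowledge, the exact drift threshold for an unknown short-range kernel has not been determined.

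Our main result determines it. After replacing $\widehat k_n^0$ by a multiscale estimator, the limit of \cite{sh} holds for every bounded drift with $\int_0^t|\mu|=o(t^{1/4})$. The limiting covariance is unchanged, and $m$ may be unbounded. If $t^{1/4}$ is multiplied by any function tending to infinity, every estimator of $k$ loses the rate $\sqrt{T_n}$ at some fixed kernel and drift. For drifts of size $t^{-\gamma}$, the critical exponent is thus $3/4$. It decreases to $1/4$ as faster decay of the kernel is assumed.

We also improve the rate for the kernel $ae^{-bt^2/2}$, the main application in \cite{sh}. For every $\gamma>1/4$, and in particular under \eqref{oldC2}, the optimal rates for $a$ and $b$ are $\sqrt{T_n}(\log T_n)^{1/4}$ and $\sqrt{T_n}(\log T_n)^{5/4}$, and we construct an efficient estimator. Likelihood theory for this kernel on a fixed domain, without an unknown drift function, is due to Loh and Lam~\cite{ll} and, with measurement noise, to Qaqish et al.~\cite{qbl}.

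Several devices are borrowed. The decomposition of a variance over dyadic scales is the wavelet variance of Percival~\cite{per}. Mean absolute differences of block means appear in \cite{wz}, and the cancellation of bias between triangular lag windows appears in Politis and Romano~\cite{pr}. Lower bounds in which a random mean imitates additional noise are used in \cite{wbcl}. For the tapered Whittle contrast see Dahlhaus~\cite{dahl}, and for periodic embedding see Wood and Chan~\cite{wc}.

The limit theorems are stated in Section~\ref{sec:cov} and the matching lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:gauss} treats the Gaussian kernel. All proofs are in Section~\ref{sec:proofs}.

\paragraph{Notation.}
We write $h=h_n$ and $T=T_n$, and always take $n$ large. Convergence in probability and in law are written $\toP$ and $\toD$. The letter $C$ stands for constants that do not depend on $n$, and $\|\cdot\|_{\rm op}$ is the operator norm. A spectral density $f$ is normalized by $K(t)=\int e^{\ii\lambda t}f(\lambda)\,d\lambda$. The law of the data is $\PP_{K,\mu}$. We fix an even $C^\infty$ function $\phi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Finally,
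\[
c_n=\frac{2\{K(0)-K(h)\}}{h^2},\qquad
\tau(x)=\int_x^\infty\{|K(u)|+|K'(u)|\}\,du .
\]

\section{Covariance estimation with slowly decaying drifts}\label{sec:cov}
\subsection{Assumptions and estimators}
\begin{description}
\item[(A1)] $K\in C^2(\R)$, $K,K'\in L^1(\R)$, and $K''\in L^2(\R)$.
\item[(A2)] As $t\to\infty$, $\int_0^t|\mu|=o(t^{1/4})$ and $\int_0^t\mu^2=o(t^{1/2}/\log^2t)$.
\end{description}
Both conditions follow from the hypotheses of \cite{sh}, because $K''$ is bounded. Condition (A1) also admits the Mat\'ern kernel $(1+|t|)e^{-|t|}$, which is not $C^4$. For bounded $\mu$, the first part of (A2) implies the second.

For $r\ge0$ put $\ell_r=2^rh$ and $N_r=\lfloor n2^{-r}\rfloor$. For $0\le j<N_r$, let $\overline Y_{r,j}$ be the average of $Y_{t_i}$ over the block $\mathcal B_{r,j}=\{i:j2^r\le i<(j+1)2^r\}$. For $r\ge1$ define
\[
H_{r,j}(Y)=\frac{\sqrt{\ell_r}}2(\overline Y_{r-1,2j}-\overline Y_{r-1,2j+1}),\qquad
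\widehat v_r=\frac\pi2\Bigl(\frac1{|J_r|}\sum_{j\in J_r}|H_{r,j}(X)|\Bigr)^2,
\]
where $J_r=\{j:N_r/2\le j<N_r\}$. Given $\rho\in(0,1)$, let $q$ and $R$ be the least integers with $\ell_q\ge\log T$ and $\ell_R\ge T^\rho$. Put
\[
F_n(Y)=\frac1{2^qN_q}\sum_{j<N_q}\sum_{i\in\mathcal B_{q,j}}(Y_{t_i}-\overline Y_{q,j})^2 .
\]
Our estimator of $k$ is
\begin{equation}\label{est}
\widehat k_{n,\rho}=F_n(X)+\sum_{r=q+1}^R\frac{\widehat v_r}{\ell_r}
+\frac{5\widehat v_R-2\widehat v_{R-1}}{3\ell_R}.
\end{equation}
The first term measures variation on time scales below $\log T$ and carries the limiting fluctuation. The second covers the scales up to $T^\rho$. It uses absolute values so that its bias is controlled by $\int|\mu|$. The third extrapolates to the longer scales, where the drift may dominate the noise.

\subsection{Asymptotic normality}
\begin{thm}[Joint limit]\label{thm:main}
Suppose (A1) and (A2), and take $\rho=1/2$. Then
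\begin{equation}\label{clt}
\sqrt T\begin{pmatrix}\widehat k_{n,\rho}-k\\ \widehat c_n-c_n\end{pmatrix}\toD N(0,\Omega),\qquad
\Omega=4\int_0^\infty\begin{pmatrix}K(u)^2&K'(u)^2\\K'(u)^2&K''(u)^2\end{pmatrix}du .
\end{equation}
If $o(t^{1/4})$ is weakened to $O(t^{1/4})$ in (A2), the left side is still tight.
\end{thm}

\begin{remark}[The mesh]
No relation between $h$ and $T$ is needed for \eqref{clt}. One may replace $c_n$ by $c$ exactly when $\sqrt T(c-c_n)\to0$. If $K\in C^4$ and $c>0$, then $c-c_n\sim K^{(4)}(0)h^2/12$ with $K^{(4)}(0)>0$. The condition is then $\sqrt Th^2\to0$, in place of $\sqrt Th\to0$ in \cite{sh}.
\end{remark}

\begin{example}[Admissible drifts]\label{ex}
Every bounded $\mu\in L^{4/3}$ satisfies (A2), since $\int_x^t|\mu|\le t^{1/4}\|\mu1_{[x,\infty)}\|_{4/3}$ for each $x$. This includes all directly Riemann integrable drifts, and all drifts with $|\mu(t)|\le C(1+t)^{-\gamma}$ and $\gamma>3/4$. No continuity of $\mu$ is required.
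\end{example}

The change of estimator cannot be avoided.

\begin{prop}[The centered sample variance]\label{prop:old}
Suppose (A1), and let $V_n=n^{-1}\sum_{i<n}\{m(t_i)-\overline m\}^2$. Then $\sqrt T(\widehat k_n^0-k)\toD N(0,\Omega_{11})$ if and only if $\sqrt TV_n\to0$. This fails for $\mu(t)=(1+t)^{-\gamma}$ with $0<\gamma\le5/4$, and hence for some directly Riemann integrable drifts.
\end{prop}

\subsection{Kernels with a known decay rate}
Faster decay of $K$ makes the extrapolation in \eqref{est} accurate at a shorter scale, which leaves room for a larger drift. For $s\ge0$ put
\[
\gamma_s=\frac14+\frac1{2(1+s)} .
\]

\begin{thm}[Joint limit under kernel decay]\label{thm:s}
Suppose (A1), $\tau(x)=o(x^{-s})$, and $\int_t^{2t}\mu^2=o(t^{1-2\gamma_s})$. Then \eqref{clt} holds with $\rho=1/(2+2s)$. If both $o$'s are weakened to $O$'s, the left side of \eqref{clt} is still tight.
\end{thm}

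\section{Lower bounds}\label{sec:lower}
The next theorem shows that both drift thresholds are exact. The kernel and drift in its conclusion do not depend on $n$, and the mesh may be arbitrarily fine.

\begin{thm}[Sharpness]\label{thm:sharp}
Let $s\ge0$, let $\varphi(t)\to\infty$, and let $\widetilde k_n$ be any real-valued estimators. There are a kernel $K\in C^\infty$, with $\int(1+|t|)^s|K^{(p)}(t)|\,dt<\infty$ for all $p\ge0$, and a drift $\mu\in C^1$, with
\begin{equation}\label{bad}
\int_t^{2t}\mu^2=O(t^{1-2\gamma_s}\varphi(t)),\qquad
|\mu(t)|+|\mu'(t)|=O(t^{-\gamma_s}\log t),
\end{equation}
such that $\sqrt T(\widetilde k_n-k)$ is not tight under $\PP_{K,\mu}$. For $s=0$ the drift also satisfies $\int_0^t|\mu|=O(t^{1/4}\varphi(t))$.
\end{thm}

For $s=0$ this drift lies in $L^p$ for every $p>4/3$. Thus both exponents in Example~\ref{ex} are optimal.

To describe the rate beyond the threshold, let $\mathcal K_s(B)$ be the set of kernels that satisfy (A1) and $\tau(x)\le B(1+x)^{-s}$ for $x\ge0$. Let
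\[
\mathcal D_\gamma(L)=\Bigl\{\mu:\int_t^{2t+1}\mu^2\le L^2(1+t)^{1-2\gamma}\text{ for all }t\ge0\Bigr\}.
\]
This class contains every drift with $|\mu(t)|\le L(1+t)^{-\gamma}$.

\begin{thm}[Minimax rate]\label{thm:rate}
For $s\ge0$, $0<\gamma\le\gamma_s$ and $B,L>0$,
\[
\inf_{\widetilde k_n}\ \sup_{K\in\mathcal K_s(B),\ \mu\in\mathcal D_\gamma(L)}
\E_{K,\mu}|\widetilde k_n-K(0)|\asymp T^{-2\gamma(1+s)/(3+s)} .
\]
The rate is attained by $\widehat k_{n,\rho}$ with $\rho=2\gamma/(3+s)$.
\end{thm}

\section{The Gaussian kernel}\label{sec:gauss}
Let $K_\theta(t)=ae^{-bt^2/2}$, where $\theta=(a,b)\in(0,\infty)^2$. Its spectral density is
\[
f_\theta(\lambda)=e^{\alpha-\beta\lambda^2},\qquad a=e^\alpha\sqrt{\pi/\beta},\qquad b=1/(2\beta).
\]

\subsection{Assumptions and estimator}
\begin{description}
\item[(G1)] The kernel is $K_\theta$, and $\mu\in\mathcal D_\gamma(L)$ for a known $\gamma>1/4$ and a possibly unknown $L$.
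\item[(G2)] $h^2\log T\to0$.
\end{description}
Under the hypotheses of the limit theorem in \cite[Corollary 4.1]{sh}, these hold with $\gamma=2$ and with $\gamma=2+\eta$.

Put $S=T/\log T$. Let $w(t)=\{1-\phi(t/S)\}\{1-\phi((T-t)/S)\}$ on $[0,T]$ and $w=0$ elsewhere. With $w_i=w(t_i)$ and $T_w=h\sum_iw_i^2\sim T$, define
\[
d_Y(\lambda)=\frac h{\sqrt{2\pi T_w}}\sum_iw_iY_{t_i}e^{-\ii\lambda t_i},\qquad I(\lambda)=|d_X(\lambda)|^2 .
\]
For $\Lambda>1$ consider the contrast
\begin{equation}\label{whittle}
M_\Lambda(\alpha,\beta)=\int_1^\Lambda\{I(\lambda)e^{-\alpha+\beta\lambda^2}+\alpha-\beta\lambda^2\}\,d\lambda .
\end{equation}
Almost surely $I$ is positive almost everywhere. Then $M_\Lambda$ is strictly convex and tends to infinity along every ray, so it has a unique minimizer in $\R^2$. Let $\widehat\theta(\Lambda)$ be the corresponding value of $\theta$. Set it to $(1,1)$ if $\Lambda\le1$ or the minimizing $\beta$ is not positive.

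Let $\bar b$ be the second coordinate of $\widehat\theta((\log T)^{1/4})$. Our estimator is
\[
\widehat\theta_n=\widehat\theta(\widehat\Lambda),\qquad
\widehat\Lambda=\Bigl\lfloor\sqrt{(4\gamma-1)\bar b\log T}\Bigr\rfloor-2 .
\]

\subsection{Asymptotic normality and efficiency}
Fix $\theta_0=(a_0,b_0)$, put $\Lambda_n=\sqrt{(4\gamma-1)b_0\log T}$, and let
\[
D_n=\sqrt{T\Lambda_n}\begin{pmatrix}1/a_0&0\\0&\Lambda_n^2/(2b_0^2)\end{pmatrix},\qquad
\Sigma=\frac{3\pi}2\begin{pmatrix}3&-5\\-5&15\end{pmatrix}.
\]

\begin{thm}[Faster rates]\label{thm:gauss}
Suppose (G1) and (G2). Let the true parameter be $\theta_n\to\theta_0$ and the true drift be $\mu_n\in\mathcal D_\gamma(L)$; either sequence may be constant. Then
\[
D_n(\widehat\theta_n-\theta_n)\toD N(0,\Sigma).
\]
\end{thm}

Let $\mathcal D^1_\gamma(L)\subset\mathcal D_\gamma(L)$ consist of the $C^1$ drifts with $|\mu(t)|+|\mu'(t)|\le L(1+t)^{-\gamma}$. For $\gamma=2+\eta$ this is the class \eqref{oldC2}.

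\begin{thm}[Efficiency]\label{thm:eff}
Let $\gamma>1/4$ and $L>0$. Let $W:\R^2\to[0,\infty)$ be bounded and continuous, with convex sublevel sets symmetric about the origin. For any estimators $\widetilde\theta_n$,
\[
\liminf_{n\to\infty}\ \sup_{|\theta-\theta_0|\le T^{-1/2}}\ \sup_{\mu\in\mathcal D^1_\gamma(L)}
\E_{K_\theta,\mu}W(D_n(\widetilde\theta_n-\theta))\ge\int W\,dN(0,\Sigma).
\]
Under (G2), $\widehat\theta_n$ attains equality, even with $\mathcal D_\gamma(L)$ in place of $\mathcal D^1_\gamma(L)$.
\end{thm}

\begin{remark}
The cutoff is determined by $f_{\theta_0}(\Lambda_n)\asymp T^{1/2-2\gamma}$. Above it, an admissible drift can imitate a relative change of order $T^{-1/2}$ in the spectral density. Below it, the drift is negligible. Since $\Lambda_n\to\infty$, the moment estimators of \cite{sh} have asymptotic efficiency zero.
\end{remark}

\section{Proofs}\label{sec:proofs}
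\subsection{Preliminary bounds}
\begin{lem}[Quadratic forms]\label{lem:quad}
Let $\xi_n$ be standard Gaussian vectors and $A_n$ symmetric matrices. If $\|A_n\|_{\rm op}\to0$ and $\Var(\xi_n^\top A_n\xi_n)=2\operatorname{tr}A_n^2\to\sigma^2$, then $\xi_n^\top A_n\xi_n-\operatorname{tr}A_n\toD N(0,\sigma^2)$.
\end{lem}
\begin{proof}
The case $\sigma=0$ is immediate. Otherwise diagonalize $A_n$ and apply Lyapunov's theorem, using $\operatorname{tr}A_n^4\le\|A_n\|_{\rm op}^2\operatorname{tr}A_n^2\to0$.
\end{proof}

\begin{lem}[Mean absolute values]\label{lem:abs}
Let $(\zeta_1,\dots,\zeta_N)$ be a centered Gaussian vector whose coordinates have variance $v$ and whose covariance has operator norm at most $B_0$. For real numbers $x_j$, put
\[
A=\frac1N\sum_j|\zeta_j+x_j|,\qquad \bar x_p=\frac1N\sum_j|x_j|^p,\qquad
x_*=\min(\bar x_2,\ \bar x_1+\bar x_1^2).
\]
Then $\E|\frac\pi2A^2-v|\le C(N^{-1/2}+x_*)$, where $C$ depends only on $B_0$.
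\end{lem}
\begin{proof}
The function $g(x)=\E|\zeta_1+x|$ is even, convex and $1$-Lipschitz, and $g(0)=\sqrt{2v/\pi}\le C$. If $v>0$, then $g''\le\sqrt{2/(\pi v)}$. Hence $\delta=\E A-g(0)$ satisfies $0\le\delta\le\bar x_1$ and $g(0)\delta\le\bar x_2/\pi$. Since $\bar x_1^2\le\bar x_2$,
\[
0\le(\E A)^2-2v/\pi=2g(0)\delta+\delta^2\le Cx_* .
\]
As a function of a standard Gaussian vector, $A$ is $\sqrt{B_0/N}$-Lipschitz. The Gaussian Poincar\'e inequality \cite{blm} gives $\Var A\le B_0/N$. Therefore
\[
\E|A^2-(\E A)^2|\le2\,\E A\sqrt{B_0/N}+B_0/N\le C(1+x_*)N^{-1/2},
\]
and the claim follows.
\end{proof}

\subsection{The limit without drift}
Write $Z_i=Z_{t_i}$, $U_i=(Z_{i+1}-Z_i)/h$, $k_n^*=n^{-1}\sum_{i<n}Z_i^2$, and $c_n^*=n^{-1}\sum_{i<n}U_i^2$. Put
\[
\bar\epsilon=\frac1T\int_0^T\mu^2,\qquad \epsilon_p=\frac1T\int_{T/4}^T|\mu|^p\quad(p=1,2).
\]

\begin{lem}\label{lem:oracle}
Under (A1), $\sqrt T(k_n^*-k,\ c_n^*-c_n)\toD N(0,\Omega)$. If $\bar\epsilon=o(T^{-1/2})$, then also $\widehat c_n-c_n^*=o_P(T^{-1/2})$.
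\end{lem}
\begin{proof}
Let $\kappa_0,\kappa_1,\kappa_2$ be the step functions whose values on $[t_j,t_{j+1})$, $j\in\mathbb Z$, are respectively
\begin{gather*}
\E Z_0Z_j=K(t_j),\qquad \E Z_0U_j=\frac1h\int_{t_j}^{t_{j+1}}K'(u)\,du,\\
\E U_0U_j=-\frac1h\int_{-h}^h\Bigl(1-\frac{|u|}h\Bigr)K''(t_j+u)\,du .
\end{gather*}
They converge in $L^2(\R)$ to $K$, $K'$ and $-K''$. For $\kappa_0$, use boundedness and $\|\kappa_0-K\|_1\le h\|K'\|_1$. For the other two, the averaging operators are $L^2$ contractions that converge to the identity on continuous functions of compact support. Here $K'\in L^2$ because $K'\in L^1$ and $|K'|\le\sqrt{kc}$.

The vector in the statement is centered. By Wick's formula, its covariance entries are
\[
2h\sum_{|j|<n}(1-|j|/n)\kappa_p(t_j)^2\to2\int_\R(K^{(p)})^2,\qquad p=0,1,2,
\]
which are those of $\Omega$. Let $C_n$ be the covariance matrix of $\sqrt h(Z_i,U_i)_{i<n}$. Bounding its row sums gives
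\[
\|C_n\|_{\rm op}\le\sum_p\int_{-T}^T|\kappa_p|=o(\sqrt T),
\]
by the $L^2$ convergence and the fact that $\int_{-T}^T|g|=o(\sqrt T)$ for each $g\in L^2$. A linear combination of the two coordinates is a centered quadratic form in a standard Gaussian vector, with operator norm at most $C\|C_n\|_{\rm op}/\sqrt T\to0$. Lemma~\ref{lem:quad} proves the first assertion.

With $\mu_i=h^{-1}\int_{t_i}^{t_{i+1}}\mu$, we have $\widehat c_n-c_n^*=n^{-1}\sum_i\mu_i^2+2n^{-1}\sum_i\mu_iU_i$. The first term is at most $\bar\epsilon$. The second is centered with variance at most $4\|C_n\|_{\rm op}\bar\epsilon/T=o(1/T)$.
\end{proof}

\subsection{An error bound for the multiscale estimator}
\begin{prop}\label{prop:bound}
Suppose (A1) and put $\ell=T^\rho$. Then
\[
\E|\widehat k_{n,\rho}-k_n^*|\le C\Bigl\{\frac1{\sqrt{T\log T}}+\bar\epsilon\log^2T+\frac{\tau(\ell/4)}\ell
+\min\bigl(\ell^2\epsilon_2,\ \ell^{1/2}\epsilon_1+\ell^2\epsilon_1^2\bigr)\Bigr\},
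\]
where $C$ depends only on an upper bound for $\tau(0)$.
\end{prop}
\begin{proof}
We have $k\le\tau(0)$. For $h\le1$, also $h|K(t_i)|\le\int_{t_i}^{t_{i+1}}(|K|+|K'|)$, so
\begin{equation}\label{tail}
h\sum_{t_i\ge x}|K(t_i)|\le\tau(x),\qquad x\ge0 .
\end{equation}
Thus the covariance of $\sqrt h(Z_i)_i$ has operator norm at most $B_0=2\tau(0)$. The same bound holds for $(H_{r,j}(Z))_j$ and for $(\sqrt{\ell_r}\,\overline Z_{r,j})_j$, which are coordinates of that vector along orthonormal systems.

\emph{Step 1: decomposition over scales.}
Put $v_r=\Var H_{r,0}(Z)$ and
\[
\omega_r=\ell_r\Var\overline Z_{r,0}=h\sum_{i\in\mathbb Z}(1-|t_i|/\ell_r)_+K(t_i).
\]
The parallelogram identity gives $v_r=2\omega_{r-1}-\omega_r$. Hence
\begin{equation}\label{telescope}
\frac{\omega_q}{\ell_q}=\sum_{r=q+1}^R\frac{v_r}{\ell_r}+\frac{\omega_R}{\ell_R}.
\end{equation}
The function $3(1-2x)_+-2(1-x)_+-(1-4x)_+$ vanishes on $[0,1/4]$ and has modulus at most $1$ for $x\ge0$. So \eqref{tail} yields
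\begin{equation}\label{extrap}
\Bigl|\frac{5v_R-2v_{R-1}}3-\omega_R\Bigr|=\frac43|3\omega_{R-1}-2\omega_R-\omega_{R-2}|\le\frac83\tau(\ell/4).
\end{equation}

\emph{Step 2: short scales.}
On a block of length $\ell_q$, the squared oscillation of $m$ is at most $\ell_q$ times the integral of $\mu^2$ over that block. Hence $F_n(m)\le C\bar\epsilon\log^2T$. Now $F_n(Y)$ is $(\ell_qN_q)^{-1}$ times the squared norm of an orthogonal projection of $\sqrt h(Y_{t_i})_i$. The cross term $F_n(X)-F_n(Z)-F_n(m)$ is therefore centered with variance at most $CF_n(m)/T$, and
\begin{equation}\label{fine1}
\E|F_n(X)-F_n(Z)|\le C(\bar\epsilon\log^2T+T^{-1}).
\end{equation}
With $n'=2^qN_q$,
\[
F_n(Z)=\frac1{n'}\sum_{i<n'}Z_i^2-\frac1{N_q}\sum_{j<N_q}\overline Z_{q,j}^2 .
\]
The first average differs from $k_n^*$ by at most $2k\ell_q/T$ in $L^1$. The second has mean $\omega_q/\ell_q$ and variance at most $2B_0^2/(N_q\ell_q^2)$. Thus
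\begin{equation}\label{fine2}
\E|F_n(Z)+\omega_q/\ell_q-k_n^*|\le C(T\log T)^{-1/2}.
\end{equation}

\emph{Step 3: long scales.}
For $q<r\le R$,
\[
|H_{r,j}(m)|\le\frac{\sqrt{\ell_r}}2\int_{j\ell_r}^{(j+1)\ell_r}|\mu| .
\]
For $j\in J_r$ these intervals lie in $[T/4,T]$ and do not overlap, and $|J_r|\ge T/(6\ell_r)$. Lemma~\ref{lem:abs} therefore applies with $\bar x_1\le C\ell_r^{3/2}\epsilon_1$ and, by Cauchy--Schwarz, $\bar x_2\le C\ell_r^3\epsilon_2$. It gives
\[
\frac{\E|\widehat v_r-v_r|}{\ell_r}\le C\Bigl\{\frac1{\sqrt{T\ell_r}}
+\min\bigl(\ell_r^2\epsilon_2,\ \ell_r^{1/2}\epsilon_1+\ell_r^2\epsilon_1^2\bigr)\Bigr\}.
\]
Sum these geometric series, using $\log T\le\ell_r\le2\ell$, and combine the result with \eqref{telescope}--\eqref{fine2}.
\end{proof}

\subsection{Proofs of the results of Section~\ref{sec:cov}}
In Theorem~\ref{thm:main} we have $\ell=\sqrt T$, $\tau(\ell/4)\to0$, $\epsilon_1=o(T^{-3/4})$, and $\bar\epsilon\log^2T=o(T^{-1/2})$. The bound of Proposition~\ref{prop:bound} is therefore $o(T^{-1/2})$. It is $O(T^{-1/2})$ if $\epsilon_1=O(T^{-3/4})$. Lemma~\ref{lem:oracle} gives both assertions.

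For $\mu\in\mathcal D_\gamma(L)$, summation over intervals on which $1+t$ doubles gives
\begin{equation}\label{energy}
\int_x^T\mu^2\le CTx^{-2\gamma}\quad(1\le x\le T),\qquad
\bar\epsilon\le CT^{-\min(2\gamma,1)}\log T .
\end{equation}
In Theorem~\ref{thm:s}, $\mu\in\mathcal D_{\gamma_s}(L)$ for some $L$. Since $\gamma_s>1/4$, this gives $\bar\epsilon\log^2T=o(T^{-1/2})$. Moreover,
\[
\tau(\ell/4)/\ell=o(\ell^{-1-s})=o(T^{-1/2}),\qquad
\ell^2\epsilon_2=o(T^{1/(1+s)-2\gamma_s})=o(T^{-1/2}),
\]
with $O$ in place of $o$ in the boundary case. We conclude as before.

For Proposition~\ref{prop:old}, the operator norm bound after \eqref{tail} gives
\[
\widehat k_n^0-k_n^*=V_n+O_P(\sqrt{V_n/T}+T^{-1}).
\]
Since $\sqrt{V_n}\le T^{-1/4}(1+\sqrt TV_n)$, it follows that
\[
\sqrt T(\widehat k_n^0-k_n^*)=\sqrt TV_n\{1+o_P(1)\}+o_P(1).
\]
The equivalence follows from Lemma~\ref{lem:oracle} by passing to subsequences on which $\sqrt TV_n$ converges in $[0,\infty]$. If $\mu(t)=(1+t)^{-\gamma}$, then $m(t)-m(u)\ge T^{1-\gamma}/C$ for $u\le T/3$ and $t\ge2T/3$. Hence $V_n\ge T^{2-2\gamma}/C$. \qed

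\subsection{Random drifts}
All the lower bounds use a random drift that imitates an additional stationary component. A correction is needed because the model imposes $m(0)=0$.

\begin{lem}\label{lem:mix}
Let $K=K_{(a,b)}+K_1$, where $K_1$ is a covariance function. Let $G$ be a centered stationary Gaussian process independent of $Z$, with covariance $K_G$ and spectral measure $F$. Suppose $\sigma^2=\int\lambda^2(1+\lambda^2)^2\,dF<\infty$, and put
\[
\nu(t)=\nu_1(t)+G_0\,bte^{-bt^2/2},\qquad \nu_1(t)=\phi(t/T)G'_t,\qquad t\ge0 .
\]
\begin{enumerate}
\item[(i)] For each drift $\mu$, the mixture $\E\,\PP_{K,\mu+\nu}$ is within total variation distance $\sqrt{K_G(0)/a}$ of $\PP_{K+K_G,\mu}$.
\item[(ii)] The function $\nu_1$ is $C^1$, vanishes for $t\ge2T$, and $\E\sup_t(|\nu_1|+|\nu_1'|)\le C\sigma\sqrt{\log T}$.
\end{enumerate}
\end{lem}
\begin{proof}
The mean-square derivatives $G'$ and $G''$ have standard deviations at most $\sigma$ and canonical metrics at most $\sigma\min(|t-u|,2)$. Dudley's entropy bound \cite{blm} gives continuous versions whose expected maximal moduli on $[0,2T]$ are at most $C\sigma\sqrt{\log T}$. This proves (ii).

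For $t\le T$ we have $\int_0^t\nu=G_t-G_0e^{-bt^2/2}$. Regressing the Gaussian-kernel component of $Z$ on its value at $0$, we may write $Z_t=\zeta e^{-bt^2/2}+\widetilde Z_t$, where $\zeta\sim N(0,a)$ is independent of $\widetilde Z$. Given $(G,\widetilde Z)$, the two models in (i) differ only by the replacement of $\zeta$ by $\zeta-G_0$. These two normal laws are within distance $|G_0|/\sqrt a$. Taking expectations proves (i).
\end{proof}

For $\Delta>0$ put $\mathcal R_\Delta(K,\mu)=\E_{K,\mu}\min\{1,|\widetilde k_n-K(0)|/\Delta\}$. If $\Delta=K_G(0)$, the truncated losses at $K(0)$ and $K(0)+\Delta$ add up to at least $1$. Lemma~\ref{lem:mix}(i) then gives
\begin{equation}\label{twopoint}
\E\,\mathcal R_\Delta(K,\mu+\nu)+\mathcal R_\Delta(K+K_G,\mu)\ge1-\sqrt{\Delta/a}.
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:sharp} and \ref{thm:rate}}
Let $\mathcal C$ be the set of covariance functions $P$ with spectrum in $[-1,1]$ and $\|P\|_s=\int(1+|t|)^s|P(t)|\,dt<\infty$. Take a Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$. Then $P^{(p)}=P*\psi^{(p)}$, so
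\begin{equation}\label{band}
\sup|P^{(p)}|+\|P^{(p)}\|_s\le C_p\|P\|_s .
\end{equation}
The same holds for differences of elements of $\mathcal C$. In particular, $\mathcal C$ is complete under $\|\cdot\|_s$.

Fix $\kappa\in\mathcal C$ with $\kappa(0)=1$. For $\delta>0$ and $\ell\ge1$, we apply Lemma~\ref{lem:mix} with $K_G(t)=\delta\ell^{-1-s}\kappa(t/\ell)$. This kernel belongs to $\mathcal C$, and
\begin{equation}\label{KG}
K_G(0)=\delta\ell^{-1-s},\qquad \|K_G\|_s\le\delta\|\kappa\|_s,\qquad \sigma^2\le4\delta\ell^{-3-s}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Replacing $\varphi(t)$ by $\max\{1,\inf_{u\ge t}\varphi(u)\}$, we may assume that $\varphi\ge1$ is nondecreasing. Put $\gamma=\gamma_s$. Let $\mathcal M$ be the Banach space of $C^1$ drifts with finite norm
\[
\|\mu\|=\Bigl(\int_0^\infty\frac{(1+t)^{2\gamma-1}}{\varphi(t/2)}\mu(t)^2dt\Bigr)^{1/2}
+\sup_{t\ge0}\frac{(1+t)^\gamma}{\log(e+t)}\{|\mu(t)|+|\mu'(t)|\}.
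\]
Its elements satisfy \eqref{bad}. When $s=0$, Cauchy--Schwarz on dyadic intervals also gives $\int_0^t|\mu|=O(t^{1/4}\varphi(t))$. By \eqref{band}, the kernels $K_{(1,1)}+P$ with $P\in\mathcal C$ have the required regularity.

Suppose that $\sqrt T(\widetilde k_n-k)$ is tight for every $(P,\mu)\in\mathcal C\times\mathcal M$. Then this complete metric space is covered by the sets
\[
\mathcal F_N=\{(P,\mu):\mathcal R_{N/\sqrt{T_n}}(K_{(1,1)}+P,\mu)\le1/4\text{ for all }n\},\qquad N=1,2,\dots
\]
For fixed $n$ the data have a nonsingular Gaussian law. Its mean and covariance, and also $K(0)$, are continuous in $(P,\mu)$. The law is therefore continuous in total variation, and each $\mathcal F_N$ is closed. By Baire's theorem, some $\mathcal F_N$ contains a set $\{\|P-P_0\|_s\le\varepsilon,\ \|\mu-\mu_0\|\le\varepsilon\}$ with $\varepsilon>0$.

Take $\delta=\varepsilon/\|\kappa\|_s$, and define $\ell$ by $\Delta=\delta\ell^{-1-s}=N/\sqrt T$. By \eqref{KG}, $(P_0+K_G,\mu_0)\in\mathcal F_N$, and
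\[
\sigma^2\le CT^{-(3+s)/(2+2s)}=CT^{-2\gamma}.
\]
The first part of $\|\nu_1\|$ has second moment at most
\[
\sigma^2\int_0^{2T}\frac{(1+t)^{2\gamma-1}}{\varphi(t/2)}\,dt=o(1).
\]
By Lemma~\ref{lem:mix}(ii), the second part has mean $O((\log T)^{-1/2})$. Since $G_0\toP0$, we get $\|\nu\|\toP0$. So $(P_0,\mu_0+\nu)\in\mathcal F_N$ with probability tending to one.

Now apply \eqref{twopoint} with $K=K_{(1,1)}+P_0$ and $\mu=\mu_0$. The left side is at most $1/2+o(1)$ and the right side tends to $1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\ell=T^{2\gamma/(3+s)}$. The claimed rate is $\ell^{-1-s}=\ell^2T^{-2\gamma}$, which is at least $T^{-1/2}$ because $\gamma\le\gamma_s$. By \eqref{tail}, $\Var k_n^*\le4k\tau(0)/T\le4B^2/T$. Proposition~\ref{prop:bound} and \eqref{energy} give the upper bound.

For the lower bound take $K=K_{(\delta,1)}$. For small fixed $\delta$, both $K$ and $K+K_G$ belong to $\mathcal K_s(B)$, by \eqref{band} and \eqref{KG}. Also
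\[
\E\int_0^\infty(1+t)^{2\gamma-1}\nu(t)^2\,dt\le C\sigma^2T^{2\gamma}+CK_G(0)\le C\delta,
\]
with $C$ independent of $\delta$. After decreasing $\delta$, Markov's inequality shows that $\nu\in\mathcal D_\gamma(L)$ with probability at least $1/2$. If $\mathcal R$ is the maximal risk of $\widetilde k_n$, then \eqref{twopoint} with $\mu=0$ gives
\[
\frac{2\mathcal R}{\delta\ell^{-1-s}}+\frac12\ge1-o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
In this proof $f$, $\alpha$, $\beta$, $\Lambda_n$ and $D_n$ are evaluated at $\theta_n=(a,b)$. This multiplies $D_n$ by a matrix tending to the identity. All bounds are uniform over $\mathcal D_\gamma(L)$ and over a compact neighborhood of $\theta_0$.

We first take a deterministic cutoff $\Lambda\to\infty$ with $\Lambda\le\Lambda_n-1$. By (G2), $\Lambda_n=o(1/h)$. Since $e^{\beta\Lambda_n^2}=T^{2\gamma-1/2}$,
\begin{equation}\label{finv}
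1/f(\lambda)\le CT^{2\gamma-1/2}e^{-2\beta\Lambda_n},\qquad 1\le\lambda\le\Lambda .
\end{equation}
The factor $e^{-2\beta\Lambda_n}$ tends to zero faster than every power of $1/\log T$.

\emph{Step 1: the taper.}
Let $d_1$ be the transform of the constant function $1$. Parseval's identity gives $\int_{-\pi/h}^{\pi/h}|d_1|^2=1$. For $|\lambda|\le\pi/h$ we have $|1-e^{-\ii\lambda h}|\ge2|\lambda|h/\pi$. Summing by parts $p$ times and using $|w^{(p)}|\le C_pS^{-p}$, we obtain $|d_1(\lambda)|\le C_p\sqrt T(S|\lambda|)^{-p}$. Hence
\begin{equation}\label{leak}
\int_{T^{-3/4}\le|\lambda|\le\pi/h}|d_1|^2=O(T^{-p})\quad\text{for every }p .
\end{equation}

\emph{Step 2: the trend.}
Write $m=m(S)+m^\circ$. As $|m(S)|\le CT$, the constant part is negligible on $[1,\pi/h]$ by \eqref{leak}. On $[S,T]$ we have $|m^\circ|^2\le T\int_S^T\mu^2$. One summation by parts, Parseval's identity and \eqref{energy} give
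\[
\int_1^{\pi/h}|d_{m^\circ}|^2\le\frac CT\int_S^T|(wm^\circ)'|^2
\le\frac CT\,\frac{T^2}{S^2}\int_S^T\mu^2\le CT^{-2\gamma}(\log T)^{2+2\gamma}.
\]
By \eqref{finv}, the deterministic function $y=d_m/\sqrt f$ satisfies
\begin{equation}\label{y}
\int_1^\Lambda|y|^2=o(T^{-1/2}).
\end{equation}

\emph{Step 3: reduction to white noise.}
Let $f_h(x)=\sum_jf(x+2\pi j/h)$. This function is uniformly bounded. By (G2), $0\le f_h-f\le Ce^{-\beta\pi^2/h^2}=O(T^{-p})$ on $[-\pi/h,\pi/h]$, for every $p$. With a Hermitian Gaussian white noise $\mathcal W$ on that interval, we may write
\[
Z_{t_i}=\int e^{\ii xt_i}\sqrt{f_h(x)}\,\mathcal W(dx),\qquad \eta_{t_i}=\int e^{\ii xt_i}\,\mathcal W(dx).
\]
The $\eta_{t_i}$ are independent $N(0,2\pi/h)$, so $\E|d_\eta|^2=1$. Put $r=d_Z/\sqrt f-d_\eta$. For $1\le\lambda\le\Lambda$,
\[
\E|r(\lambda)|^2=\int_{-\pi/h}^{\pi/h}|d_1(x)|^2\Bigl(\sqrt{f_h(\lambda-x)/f(\lambda)}-1\Bigr)^2dx\le C\Lambda^2T^{-3/2}.
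\]
Indeed, the ratio is $1+O(\Lambda T^{-3/4})$ for $|x|\le T^{-3/4}$, and the remaining $x$ are handled by \eqref{finv} and \eqref{leak}.

Let $g=g_n$ be real, deterministic and uniformly bounded. We have
\[
I/f-|d_\eta|^2=2\operatorname{Re}(d_\eta\bar y)+2\operatorname{Re}(d_\eta\bar r)+|r+y|^2 .
\]
Parseval's identity gives $\E|\int_1^\Lambda gd_\eta\bar y|^2\le(2\pi/T_w)\int_1^\Lambda|gy|^2=o(1/T)$. Cauchy--Schwarz gives $\E\int_1^\Lambda|d_\eta r|\le C\Lambda^2T^{-3/4}$. Together with \eqref{y}, these bounds show that
\begin{equation}\label{white}
\int_1^\Lambda g\,(I/f-|d_\eta|^2)=o_P(T^{-1/2}).
\end{equation}

\emph{Step 4: the score.}
Put $\widehat g(t)=\int_1^\Lambda g(\lambda)\cos(\lambda t)\,d\lambda$. Then $\int_1^\Lambda g|d_\eta|^2=\xi^\top A\xi$, where $\xi$ is standard Gaussian and $A_{ij}=hw_iw_j\widehat g(t_i-t_j)/T_w$. Parseval's identity gives $\|A\|_{\rm op}\le2\pi\sup|g|/T_w$ and $h\sum_{j\in\mathbb Z}\widehat g(t_j)^2=\pi\int_1^\Lambda g^2$. Hence
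\begin{equation}\label{var}
\Var(\xi^\top A\xi)=\frac{2h}{T_w^2}\sum_j\widehat g(t_j)^2\Bigl(h\sum_iw_i^2w_{i+j}^2\Bigr)\le\frac{2\pi}{T_w}\int_1^\Lambda g^2 .
\end{equation}
For $u\in\R^2$ let $g_u(x)=u_1+u_2x^2$. Then
\[
\int_0^1g_u^2=u^\top\Gamma u,\qquad \Gamma=\begin{pmatrix}1&1/3\\1/3&1/5\end{pmatrix},\qquad 2\pi\Gamma^{-1}=\Sigma .
\]
Take $g(\lambda)=g_u(\lambda/\Lambda)$. Integration by parts gives $|\widehat g(t)|\le C/|t|$, so the terms with $|t_j|>1$ contribute $O(1/T)$ to \eqref{var}. For $|t_j|\le1$, the bracket equals $T\{1+o(1)\}$ uniformly. The variance is therefore $(2\pi\Lambda/T)\{u^\top\Gamma u+o(1)\}$. Lemma~\ref{lem:quad} and \eqref{white} give
\[
\Delta_n(\Lambda)=\sqrt{\frac T\Lambda}\int_1^\Lambda\binom1{\lambda^2/\Lambda^2}\Bigl(\frac If-1\Bigr)d\lambda\toD N(0,2\pi\Gamma).
\]

\emph{Step 5: the minimizer.}
Introduce the local parameters
\begin{equation}\label{local}
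\alpha_u=\alpha+\frac{u_1}{\sqrt{T\Lambda}},\qquad \beta_u=\beta-\frac{u_2}{\Lambda^2\sqrt{T\Lambda}} .
\end{equation}
With $z(\lambda)=g_u(\lambda/\Lambda)/\sqrt{T\Lambda}$, for fixed $u$,
\begin{align*}
T\{M_\Lambda(\alpha_u,\beta_u)-M_\Lambda(\alpha,\beta)\}
&=T\int_1^\Lambda\Bigl\{\frac If(e^{-z}-1)+z\Bigr\}\\
&=-u^\top\Delta_n(\Lambda)+\frac{1+o(1)}{2\Lambda}\int_1^\Lambda g_u(\lambda/\Lambda)^2\frac If\,d\lambda\\
&=-u^\top\Delta_n(\Lambda)+\tfrac12u^\top\Gamma u+o_P(1).
\end{align*}
The last line uses \eqref{white} and \eqref{var}. By the convexity argument of Hjort and Pollard~\cite[Basic Corollary]{hp}, random convex functions with such a pointwise expansion, where $\Gamma$ is positive definite and $\Delta_n$ is tight, have minimizers $\Gamma^{-1}\Delta_n+o_P(1)$. Since $b=1/(2\beta)$, $a=e^\alpha\sqrt{\pi/\beta}$ and $\Lambda\to\infty$, the delta method gives
\begin{equation}\label{lin}
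\sqrt{T\Lambda}\begin{pmatrix}1/a&0\\0&\Lambda^2/(2b^2)\end{pmatrix}(\widehat\theta(\Lambda)-\theta_n)
=\Gamma^{-1}\Delta_n(\Lambda)+o_P(1)\toD N(0,\Sigma).
\end{equation}

\emph{Step 6: the estimated cutoff.}
Applying \eqref{lin} with $\Lambda=(\log T)^{1/4}$ gives $\bar b-b=O_P(T^{-1/2})$. With probability tending to one, $\widehat\Lambda$ is then one of $\Lambda^{(j)}=\lfloor\Lambda_n\rfloor-j$, $j=1,2,3$. Equation \eqref{lin} holds for each of these, and $\Lambda^{(j)}/\Lambda_n\to1$. The three weight functions
\[
(\Lambda_n/\Lambda^{(j)})^{1/2}g_u(\lambda/\Lambda^{(j)})1_{[1,\Lambda^{(j)}]}(\lambda)
\]
are uniformly bounded and differ by $O(1)$ in $L^2$. By \eqref{white} and \eqref{var}, the three vectors $\Delta_n(\Lambda^{(j)})$ differ by $O_P(\Lambda_n^{-1/2})$. Thus $D_n(\widehat\theta_n-\theta_n)=\Gamma^{-1}\Delta_n(\Lambda^{(1)})+o_P(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}
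Put $\Lambda=\Lambda_n$, and let $(\alpha,\beta)$ correspond to $\theta_0$. For $|u|\le\log T$, let $\theta_u$, $K_u$ and $f_u$ be given by \eqref{local}. For fixed $u$ we have $D_n(\theta_u-\theta_0)\to u$, and eventually $|\theta_u-\theta_0|\le T^{-1/2}$. We build a random drift that makes the process periodic and removes all information above frequency $\Lambda+1$.

\emph{Step 1: periodic embedding.}
Fix a compactly supported covariance $K_\circ$ whose spectral density is bounded above and below by positive multiples of $(1+\lambda^2)^{-4}$. To obtain one, multiply the kernel with density $(1+\lambda^2)^{-4}$ by $\phi*\phi$. This convolves the density with a nonnegative Schwartz function.

The function $K_u(t)\{1-\phi(t/\sqrt T)\}$ and its first eight derivatives have $L^1$ norms $O(e^{-b_0T/4})$, uniformly in $u$. Its Fourier transform is therefore $O(e^{-b_0T/4}(1+\lambda^2)^{-4})$. With $\varepsilon=T^{-2\gamma-2}$, it follows that
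\[
\Phi_u(t)=\varepsilon K_\circ(t)-K_u(t)\{1-\phi(t/\sqrt T)\}
\]
is a covariance function, with spectral density $0\le r_u\le C\varepsilon(1+\lambda^2)^{-4}$.

The kernel $K_u+\Phi_u$ vanishes for $|t|\ge2\sqrt T$ and has spectral density $p_u=f_u+r_u$. Put $T^*=T+2\sqrt T$ and $\lambda_j=2\pi j/T^*$. Poisson summation gives
\begin{equation}\label{poisson}
K_u(t)+\Phi_u(t)=\frac{2\pi}{T^*}\sum_{j\in\mathbb Z}p_u(\lambda_j)e^{\ii\lambda_jt},\qquad |t|\le T .
\end{equation}

\emph{Step 2: removing the high frequencies.}
Let $\bar p=\sup_{|v|\le\log T}p_v$, and let $G$ have covariance
\[
K_G(t)=\Phi_u(t)+\frac{2\pi}{T^*}\sum_{|\lambda_j|>\Lambda+1}(\bar p-p_u)(\lambda_j)e^{\ii\lambda_jt}.
\]
Let $Q_{n,u}$ be the law of independent centered normal variables $\xi_j$, $j\in\mathbb Z$, with variance $p_u(\lambda_j)$ if $|\lambda_j|\le\Lambda+1$ and $\bar p(\lambda_j)$ otherwise. By \eqref{poisson}, the process
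\[
\sqrt{2\pi/T^*}\sum_j\xi_j(\cos\lambda_jt+\sin\lambda_jt),\qquad 0\le t\le T,
\]
has covariance $K_u+K_G$ under $Q_{n,u}$. Thus $\PP_{K_u+K_G,0}$ is the image of $Q_{n,u}$ under a map that does not depend on $u$. We use this map to regard $\widetilde\theta_n$ as a function of $(\xi_j)$.

\emph{Step 3: the drift is admissible.}
Put $\delta=2T^{-1/2}\log T$. For $|\lambda|\ge1$ and $|v|\le\log T$ we have $|\log(f_v/f_0)|\le\delta\lambda^2$. Therefore
\[
0\le\bar p-p_u\le C\delta\lambda^2e^{-(\beta-\delta)\lambda^2}+C\varepsilon(1+\lambda^2)^{-4}.
\]
Compare sums with integrals, and use $\delta\Lambda^2\to0$ and $e^{-\beta\Lambda^2}=T^{1/2-2\gamma}$. The spectral measure $F$ of $G$ then satisfies
\begin{align*}
\int(1+\lambda^2)^3\,dF&\le C\varepsilon+C\delta\Lambda^8e^{-\beta(\Lambda+1)^2}\\
&\le C\varepsilon+CT^{-2\gamma}(\log T)^5e^{-2\beta\Lambda}=o(T^{-2\gamma}/\log T).
\end{align*}
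Apply Lemma~\ref{lem:mix} with $K=K_u$ and $\mu=0$. By (ii) and $G_0\toP0$, the drift $\nu$ lies in $\mathcal D^1_\gamma(L)$ with probability tending to one. As $W$ is bounded, (i) gives, for each fixed $u$,
\begin{equation}\label{reduce}
\sup_{\mu\in\mathcal D^1_\gamma(L)}\E_{K_u,\mu}W(D_n(\widetilde\theta_n-\theta_u))
\ge\int W(D_n(\widetilde\theta_n-\theta_u))\,dQ_{n,u}-o(1).
\end{equation}

\emph{Step 4: local asymptotic normality.}
Only the indices with $|\lambda_j|\le\Lambda+1$ enter the likelihood ratio, and their number is asymptotic to $T\Lambda/\pi$. For these indices $r_u/f_u=O(T^{-2})$, so for fixed $u$
\[
z_j=\log\frac{p_u(\lambda_j)}{p_0(\lambda_j)}=\frac{g_u(\lambda_j/\Lambda)}{\sqrt{T\Lambda}}+O(T^{-2}).
\]
It follows that $\frac12\sum_jz_j^2\to u^\top\Gamma u/(2\pi)=u^\top\Sigma^{-1}u$ and $\sum_j|z_j|^3\to0$. Under $Q_{n,0}$, the variables $\chi_j=\xi_j/\sqrt{p_0(\lambda_j)}$ are independent standard normals, and
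\begin{align*}
\log\frac{dQ_{n,u}}{dQ_{n,0}}&=\frac12\sum_j\{\chi_j^2(1-e^{-z_j})-z_j\}\\
&=\sum_j\frac{g_u(\lambda_j/\Lambda)}{2\sqrt{T\Lambda}}(\chi_j^2-1)-\frac12u^\top\Sigma^{-1}u+o_P(1).
\end{align*}
The last sum is linear in $u$ and tends to $N(0,u^\top\Sigma^{-1}u)$ by Lemma~\ref{lem:quad}. So the family is locally asymptotically normal with information $\Sigma^{-1}$.

We now use the local asymptotic minimax theorem \cite[Theorem 3.11.5]{vw}. For such a family, with $D_n(\theta_u-\theta_0)\to u$ and a loss $W$ as in our statement, it asserts that every estimator sequence satisfies
\[
\sup_{U\subset\R^2\text{ finite}}\ \liminf_n\ \max_{u\in U}\int W(D_n(\widetilde\theta_n-\theta_u))\,dQ_{n,u}\ge\int W\,dN(0,\Sigma).
\]
Together with \eqref{reduce}, this proves the lower bound. Attainment follows from Theorem~\ref{thm:gauss}, applied along sequences $(\theta_n,\mu_n)$ that approach the supremum. \qed

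\section{Concluding remarks}
When the kernel is only known to be short-range, its variance can be estimated at rate $\sqrt T$ while the total variation of the trend, for a bounded drift, grows like $T^{1/4}$. No faster growth can be allowed. Below this threshold the drift does not affect the limit law. For the Gaussian kernel, the drift class sets the highest usable frequency, and this frequency determines both the optimal rates and the efficient covariance.

The estimator in Theorem~\ref{thm:main} needs no prior constants, whereas Theorem~\ref{thm:s} uses $s$ and Theorem~\ref{thm:gauss} uses $\gamma$. We have not studied adaptation to these exponents. The factor $\pi/2$ in $\widehat v_r$ relies on Gaussianity, so other noise laws would need a further approximation on the long scales.

\begin{thebibliography}{99}
\bibitem{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
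\bibitem{chan} Chan, K. W. (2022). Optimal difference-based variance estimators in time series: a general framework. \emph{Ann. Statist.}, \textbf{50}, 1376--1400.
\bibitem{dahl} Dahlhaus, R. (1988). Small sample effects in time series analysis: a new asymptotic theory and a new estimate. \emph{Ann. Statist.}, \textbf{16}, 808--841.
\bibitem{dekn} Douissi, S., Es-Sebaiy, K., Kerchev, G. and Nourdin, I. (2021). Berry--Esseen bounds of second moment estimators for Gaussian processes observed at high frequency. arXiv:2102.04810.
\bibitem{ec} Es-Sebaiy, K. and Chen, Y. (2026). New Berry--Esseen bounds for parameter estimation of Gaussian processes observed at high frequency. arXiv:2603.05163.
\bibitem{gs} Ginovyan, M. S. and Sahakyan, A. A. (2016). On the robustness to small trends of parameter estimation for continuous-time stationary models with memory. arXiv:1601.07141.
\bibitem{hvk} Hall, P. and Van Keilegom, I. (2003). Using difference-based methods for inference in nonparametric regression with time series errors. \emph{J. R. Stat. Soc. B}, \textbf{65}, 443--456.
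\bibitem{hd} Heyde, C. C. and Dai, W. (1996). On the robustness to small trends of estimation based on the smoothed periodogram. \emph{J. Time Ser. Anal.}, \textbf{17}, 141--150.
\bibitem{hp} Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
\bibitem{ir} Ibragimov, I. A. and Rozanov, Yu. A. (1978). \emph{Gaussian Random Processes}. Springer.
\bibitem{lt} Levine, M. and Tecuapetla-G\'omez, I. (2019). Autocovariance function estimation via difference schemes for a semiparametric change-point model with $m$-dependent errors. arXiv:1905.04578.
\bibitem{ll} Loh, W.-L. and Lam, T.-K. (2000). Estimating structured correlation matrices in smooth Gaussian random field models. \emph{Ann. Statist.}, \textbf{28}, 880--904.
\bibitem{per} Percival, D. B. (1995). On estimation of the wavelet variance. \emph{Biometrika}, \textbf{82}, 619--631.
\bibitem{pr} Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. \emph{J. Time Ser. Anal.}, \textbf{16}, 67--103.
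\bibitem{qbl} Qaqish, A., Banerjee, S. and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.
\bibitem{sh} Shimizu, Y. (2025). M-estimation for Gaussian processes with time-inhomogeneous drifts from high-frequency data. arXiv:2508.01164, version of November 9, 2026.
\bibitem{tm} Tecuapetla-G\'omez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. \emph{Scand. J. Statist.}, \textbf{44}, 346--368.
\bibitem{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{wbcl} Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.}, \textbf{36}, 646--664.
\bibitem{wc} Wood, A. T. A. and Chan, G. (1994). Simulation of stationary Gaussian processes in $[0,1]^d$. \emph{J. Comput. Graph. Statist.}, \textbf{3}, 409--432.
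\bibitem{wz} Wu, W. B. and Zhao, Z. (2007). Inference of trends in time series. \emph{J. R. Stat. Soc. B}, \textbf{69}, 391--410.
\end{thebibliography}
\end{document}
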